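# A direct comparison of augmented and nonlinear Lagrangian dual problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Yang and Huang that an augmented Lagrangian dual problem has zero duality gap if and only if a nonlinear Lagrangian dual problem does. The setting is theirs: a feasible inequality constrained problem with nonnegative objective, right-hand side perturbations, a finite convex augmenting function vanishing only at the origin, and a continuous increasing function satisfying two standard conditions. Approximate minimizers of each Lagrangian are substituted into the other, which shows that the two dual values are equal. In an independent section, for a positive objective and $C^{1,1}$ data under linear independence, we obtain their optimality conditions for local minimizers of nonlinear Lagrangians without smoothing.

**Key words.** augmented Lagrangian, nonlinear Lagrangian, zero duality gap, second order necessary condition

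**AMS subject classifications.** 90C30, 90C46, 49J52

## 1. Introduction

The ordinary Lagrangian dual of a nonconvex program may leave a duality gap. Two remedies are the augmented Lagrangian of Rockafellar and Wets [6] and the nonlinear Lagrangian built from an increasing function, studied by Rubinov, Glover, and Yang [7]. Yang and Huang [10, Theorem 3.5] proved that, under the assumptions recalled in Theorem 3.3 below, one remedy closes the gap exactly when the other does. Their proof consists of two arguments by contradiction. It uses an explicit formula for the augmented Lagrangian, a splitting of the constraints by sign, a local Lipschitz estimate, and the extraction of a subsequence.

Later work explains the equivalence through the optimal value function $\beta$ of the perturbed problem. Rubinov, Huang, and Yang [8] characterized each of the two zero duality gap properties by lower semicontinuity of $\beta$ at the origin; see [5, 9] for extensions. Dolgopolik [2] expresses the gap of a general augmented Lagrangian through the lower limit of $\beta$. These results cover wider classes of Lagrangians than we consider. As a route to the theorem of Yang and Huang, they require a necessary and a sufficient condition for each scheme, hence four implications.

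The main goal of this paper is to replace these implications with two inequalities between the dual values, each proved in a few lines from the definitions. The proofs involve neither $\beta$ nor the primal optimal value, and they need no contradiction, case distinction, or subsequence. The underlying fact, that approximate minimizers of a heavily penalized problem are almost feasible, is standard and is already used in [10]. Equality of the dual values is also implicit in the value function approach. What we contribute is the shorter proof.

The longest argument in [10] concerns a different result, the second order conditions for nonsmooth nonlinear Lagrangians. It relies on two smoothing constructions and the Borwein–Preiss variational principle. A secondary goal is to replace these tools with a local version of Everett's observation [3] that a minimizer of a Lagrangian solves a problem with shifted constraints.

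Section 2 defines the dual problems, and section 3 proves the main theorem. Section 4, which is not needed for that theorem, treats the optimality conditions.

## 2. The two dual problems

Let $X\subset R^p$ be nonempty and closed, and let $f:X\to R$ and $g=(g_1,\dots,g_q):X\to R^q$. Consider the problem

$$
\text{(P)}\qquad \inf f(x)\quad\text{s.t.}\quad x\in X,\quad g(x)\le 0,
$$

with feasible set $X_0$ and optimal value $M_P$. As in [10], we assume that $X_0\neq\emptyset$ and that $f\ge0$ on $X$. Vector inequalities are componentwise, $d\circ u=(d_1u_1,\dots,d_qu_q)$, and $e=(1,\dots,1)$.

Let $c:R_+\times R^q\to R$ be *increasing*, that is, nondecreasing in each argument, and suppose that

(A) there are $a_1,\dots,a_q>0$ such that $c(t,v)\ge\max\{t,a_1v_1,\dots,a_qv_q\}$ for all $t\ge 0$ and $v\in R^q$;

(B) $c(t,0)=t$ for all $t\ge0$.

The *nonlinear Lagrangian*, its dual function, and its dual value are

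$$
L(x,d)=c(f(x),d\circ g(x)),\qquad \phi(d)=\inf_{x\in X}L(x,d),\qquad M_N=\sup_{d\in R^q_+}\phi(d).
$$

An *augmenting function* [6, 10] is a lower semicontinuous convex function $\sigma:R^q\to[0,+\infty]$ that vanishes at the origin and nowhere else. We use the perturbation function of [10, (5)]: $\overline f(x,u)=f(x)$ if $x\in X$ and $g(x)+u\le0$, and $\overline f(x,u)=+\infty$ otherwise. The *augmented Lagrangian* is $\inf_u\{\overline f(x,u)+r\sigma(u)-\langle y,u\rangle\}$. Minimizing it over $x$ gives the dual function

$$
\psi(y,r)=\inf\{f(x)+r\sigma(u)-\langle y,u\rangle:\ x\in X,\ g(x)+u\le0\},\tag{1}
$$

whose supremum over $y\in R^q$ and $r>0$ is denoted by $M_A$.

Since $\phi\ge0$ and $\psi(0,r)\ge0$, both dual values are nonnegative.

## 3. Equality of the dual values

We keep the assumptions of section 2 and bound each dual value by the other.

**Proposition 3.1.** *If $\sigma$ is finite, then $M_A\le M_N$.*

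*Proof.* Let $t>M_N$ and $w=-(t/a_1,\dots,t/a_q)$. For each integer $n\ge1$ we have $\phi(ne)<t$, so some $x_n\in X$ satisfies $L(x_n,ne)<t$. By (A), $f(x_n)<t$ and $g(x_n)+w/n\le0$. Substitute $(x_n,w/n)$ into (1). Convexity gives $\sigma(w/n)\le\sigma(w)/n$, so for every $(y,r)$,

$$
\psi(y,r)\le t+\frac{r\sigma(w)-\langle y,w\rangle}{n}\longrightarrow t .
$$

Hence $M_A\le t$ for every $t>M_N$. ∎

**Proposition 3.2.** *If $c$ is continuous, then $M_N\le M_A$.*

*Proof.* Let $t>M_A$. For each integer $n\ge1$ we have $\psi(0,n)<t$, so there are $x_n\in X$ and $u_n\le-g(x_n)$ with $f(x_n)+n\sigma(u_n)<t$. Thus $f(x_n)<t$ and $\sigma(u_n)\to0$. It follows that $u_n\to0$, because convexity and lower semicontinuity give

$$
\sigma(u)\ge\sigma(\delta u/\|u\|)\ge\min_{\|v\|=\delta}\sigma(v)>0\qquad\text{whenever }\|u\|\ge\delta>0 .
$$

Substitute $x_n$ into $L$. By monotonicity, continuity, and (B), for every $d\in R^q_+$,

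$$
\phi(d)\le L(x_n,d)\le c(t,-d\circ u_n)\longrightarrow c(t,0)=t .
$$

Hence $M_N\le t$ for every $t>M_A$. ∎

Together the two propositions prove the main theorem, whose last assertion is [10, Theorem 3.5].

**Theorem 3.3.** *Let* (P) *be feasible with $f\ge0$ on $X$. Let $c$ be continuous and increasing and satisfy* (A) *and* (B)*. Let $\sigma$ be a finite augmenting function, and let $\psi$ be given by* (1)*. Then $M_A=M_N$. In particular, $M_A=M_P$ if and only if $M_N=M_P$.*

*Remark* 3.1. Substituting a feasible $x$ into $L$, and $(x,0)$ into (1), gives $M_N\le M_P$ and $M_A\le M_P$. Hence our two propositions also yield the one-way implications of [10, Propositions 3.3 and 3.4] under their separate hypotheses.

The next example shows that neither the continuity of $c$ nor the finiteness of $\sigma$ can simply be deleted.

*Example* 3.1. Let $q=1$ and $X=\{0,1,2,\dots\}$. Put $f(0)=1$ and $g(0)=0$, and put $f(n)=0$ and $g(n)=1/n$ for $n\ge1$. Then $M_P=1$. For $c(t,v)=\max\{t,v\}$ and $\sigma(u)=|u|$ we have $M_N=M_A=0$.

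If we add $1$ to $c$ on the set $\{v>0\}$, then $c$ is still increasing and lower semicontinuous and satisfies (A) and (B), but $M_N=1>M_A$. If instead we set $\sigma(u)=+\infty$ for $u\ne0$, then $M_A=1>M_N$.

## 4. Optimality conditions without smoothing

In this section $X=R^p$, $f>0$, and $f,g_1,\dots,g_q$ are $C^{1,1}$, that is, they have locally Lipschitz gradients. For $d\in R^q_+$ and $g_j^+=\max\{g_j,0\}$, let

$$
L^k(x,d)=\Big(f(x)^k+\sum_{j=1}^q (d_jg_j^+(x))^k\Big)^{1/k}\qquad(0<k<\infty),
$$

$$
L^\infty(x,d)=\max\{f(x),d_1g_1(x),\dots,d_qg_q(x)\}.
$$

Put $J(x)=\{j:g_j(x)=0\}$. Put $I(x)=\{j:g_j(x)\ge0\}$ if $k<\infty$, and $I(x)=\{j:g_j(x)>0\}$ if $k=\infty$.

We use the following properties of the generalized Hessian $\partial^2h$ of a $C^{1,1}$ function $h$, from [4].

- The map $\partial^2h$ has nonempty values and closed graph, and it is locally bounded.
- For $C^{1,1}$ functions $h_1,h_2$ and $\nu\ge0$, we have $\partial^2(h_1+\nu h_2)(x)\subset\partial^2h_1(x)+\nu\,\partial^2h_2(x)$.
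- For all $x$ and $v$, Taylor's formula $h(x+v)=h(x)+\nabla h(x)^\top v+\frac12v^\top Av$ holds for some $\xi\in[x,x+v]$ and $A\in\partial^2h(\xi)$.

**Definition 4.1.** The *second order conditions* hold at $x$ for an index set $I$ if there are $\lambda>0$ and $\mu_j\ge0$, $j\in I$, with $\lambda+\sum_{j\in I}\mu_j=1$, such that

$$
\lambda\nabla f(x)+\sum_{j\in I}\mu_j\nabla g_j(x)=0\tag{2}
$$

and, for each $u$ orthogonal to all $\nabla g_j(x)$, $j\in I$, there are $F\in\partial^2f(x)$ and $G_j\in\partial^2g_j(x)$ with

$$
u^\top\Big(\lambda F+\sum_{j\in I}\mu_jG_j\Big)u\ge0.\tag{3}
$$

The following lemma takes the place of the smoothing arguments in the appendix of [10].

**Lemma 4.2.** *Let $k\in(0,\infty]$, let $\bar x$ be a local minimizer of $L^k(\cdot,d)$, and let $I=I(\bar x)$. Suppose that $\{\nabla g_j(\bar x)\}_{j\in I}$ is linearly independent. Then $\bar x$ is a local minimizer of $f$ subject to $g_j(x)\le g_j(\bar x)$, $j\in I$.*

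*Proof.* Choose $w$ with $\nabla g_j(\bar x)^\top w<0$ for $j\in I$. Take an open neighborhood $U$ of $\bar x$ on which these inequalities persist, $\bar x$ minimizes $L^k(\cdot,d)$, and the indices $j\notin I$ do not contribute to $L^k$. The last requirement can be met because, for such $j$, we have $g_j(\bar x)<0$ if $k<\infty$, and $d_jg_j(\bar x)\le0<f(\bar x)$ if $k=\infty$.

Suppose that $x\in U$ satisfies $f(x)<f(\bar x)$ and $g_j(x)\le g_j(\bar x)$ for $j\in I$. For small $s>0$, the point $x'=x+sw$ lies in $U$ and satisfies $f(x')<f(\bar x)$ and $g_j(x')<g_j(\bar x)$ for $j\in I$. If $k<\infty$, the first summand of $L^k$ is smaller at $x'$ than at $\bar x$, and no other summand is larger. If $k=\infty$, every term of the maximum at $x'$ is below $L^\infty(\bar x,d)$; this includes terms with $d_j=0$, since $f(\bar x)>0$. Hence $L^k(x',d)<L^k(\bar x,d)$, a contradiction. ∎

The classical argument along a feasible curve (cf. [4]) now gives the following result, which contains [10, Proposition 5.6].

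**Proposition 4.3.** *Under the assumptions of Lemma* 4.2*, the second order conditions hold at $\bar x$ for $I(\bar x)$.*

*Proof.* By Lemma 4.2 and the Karush–Kuhn–Tucker theorem, there are $\nu_j\ge0$ such that $\ell=f+\sum_{j\in I}\nu_jg_j$ satisfies $\nabla\ell(\bar x)=0$. Let $u$ be orthogonal to $\nabla g_j(\bar x)$ for $j\in I$. The implicit function theorem gives a $C^1$ curve with $x(0)=\bar x$, $x'(0)=u$, and $g_j(x(s))=g_j(\bar x)$ for $j\in I$. By Lemma 4.2, $\ell(x(s))\ge\ell(\bar x)$ for small $s$.

Put $v_s=(x(s)-\bar x)/s$, so that $v_s\to u$ as $s\to0$. Taylor's formula gives $v_s^\top A_sv_s\ge0$ with $A_s\in\partial^2\ell(\xi_s)$ and $\xi_s\to\bar x$. A cluster point $A$ of $A_s$ satisfies $u^\top Au\ge0$ and

$$
A\in\partial^2\ell(\bar x)\subset\partial^2f(\bar x)+\sum_{j\in I}\nu_j\,\partial^2g_j(\bar x).
$$

Dividing by $1+\sum_{j\in I}\nu_j$ yields (2) and (3). ∎

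For completeness we include the passage to the limit, which follows [1, 10].

**Theorem 4.4.** *Suppose, in addition to the assumptions of this section, that $\max\{f,g_1,\dots,g_q\}(x)\to+\infty$ as $\|x\|\to\infty$, and that $\{\nabla g_j(x)\}_{j\in J(x)}$ is linearly independent at each $x\in X_0$. Let $k\in(0,\infty]$ and $z\in X_0$, and let every component of $d_n\in R^q_+$ tend to $+\infty$. Let $x_n$ be a local minimizer of $L^k(\cdot,d_n)$ with $L^k(x_n,d_n)\le f(z)$. Then $\{x_n\}$ is bounded, each limit point $x^*$ is feasible, and the second order conditions hold at $x^*$ for $J(x^*)$.*

*Proof.* We have $f(x_n)\le f(z)$ and $d_{j,n}g_j(x_n)\le f(z)$. Hence $\{x_n\}$ is bounded and its limit points are feasible. Pass to a subsequence with $x_n\to x^*$, and put $J=J(x^*)$. For large $n$ we have $I(x_n)\subset J$, and the matrix $B_n$ with rows $\nabla g_j(x_n)^\top$, $j\in J$, has full row rank.

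Take the multipliers of Proposition 4.3 at $x_n$ and extend them by zero to $J$. Along a subsequence they converge to a nonnegative vector $(\lambda,\mu)$ whose components sum to $1$ and which satisfies (2) at $x^*$. Linear independence forces $\lambda>0$.

Let $u$ be orthogonal to $\nabla g_j(x^*)$ for $j\in J$, and put $u_n=u-B_n^\top(B_nB_n^\top)^{-1}B_nu$, or $u_n=u$ if $J=\emptyset$. Then $B_nu_n=0$ and $u_n\to u$. Write (3) at $x_n$ for $u_n$, choosing any $G_{j,n}\in\partial^2g_j(x_n)$ for $j\in J\setminus I(x_n)$. Local boundedness and the closed graph property allow passage to the limit along a further subsequence, which gives (3) at $x^*$. ∎

*Remark* 4.1. Theorem 4.4 contains [10, Theorem 5.7] with the hypotheses that are used in its proof. There, points produced by a descent method are treated as local minimizers with value at most $f(z)$. Also, for $k=\infty$ the printed independence assumption concerns an index set that is empty at feasible points, whereas the proof uses independence on $J(x^*)$, as we do. We have not reproved [10, Theorem 5.4], which allows points that only satisfy necessary conditions, or the optimal path results of [10, section 4].
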